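# Encoding POMDPs into Stochastic Satisfiability with Polylogarithmically Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salmon and Poupart reduced planning in flat partially observable Markov decision processes (POMDPs) with horizon $h$ to stochastic satisfiability (SSAT), using $O(h|\mathcal A|(|\mathcal S|+|\mathcal O|))$ multi-valued variables. We give a reduction with one Boolean variable for each of the $\ell$ bits of an action-observation history and only $O(\log h\log M)$ others, where $M$ is the bit size of the model plus $h$. It runs in time polynomial in $M$, stores the model once, and preserves the value of every policy up to a known affine map. A second reduction makes the bound on the number of variables independent of the number of states. For rewards in $[0,1]$, a third uses $O(\ell)+\mathrm{polylog}(M/\varepsilon)$ variables and matches the optimal reward per step within $\varepsilon$, with no rescaling. Under the Strong Exponential Time Hypothesis, the coefficient 1 of $\ell$ in the first reduction is optimal.

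## 1 INTRODUCTION

A POMDP models an agent that must act on the basis of noisy evidence about a hidden state. An SSAT formula models a player who assigns variables in turn with a source of public coin flips. With a polynomial horizon, both give PSPACE-complete problems [17, 18], so each can simulate the other. This says little about running times, because every additional Boolean variable doubles the search space of a formula.

Salmon and Poupart [19] made both simulations explicit. Their reduction from SSAT to POMDPs is economical, since each variable of an alternating formula becomes one bit of an action or an observation. Their reverse reduction (Theorem 2 of [19]) is much more expensive. It introduces variables for the state and for the rows of the transition and observation tables, and repeats them at every time step. The resulting search space is far larger than the tree of histories of the POMDP.

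We show that almost all of this overhead can be removed. Let $\ell=h\lceil\log|\mathcal A|\rceil+(h-1)\lceil\log|\mathcal O|\rceil$. Suppose that the tables of the model occupy $N$ bits, with $B$ bits per entry, and let $M=N+h$. Our contributions are:

1. an exact reduction with $\ell+O(\log h\log M)$ variables and a single copy of the tables (Theorem 1);
2. for each fixed $\delta>0$, an exact reduction with $(1+\delta)\ell+O(\log(hB))$ variables, however many states there are (Theorem 2);
3. a reduction that preserves additive approximations for rewards in $[0,1]$ (Theorem 3);
4. a conditional lower bound on the leading term $\ell$ (Theorem 4), and unconditional lower bounds on the auxiliary variables in two classes of encodings (Theorems 5 and 6).

| Reduction | Variables | Clauses | Value of the formula |
|---|---|---|---|
| [19] | $O(h\lvert\mathcal A\rvert(\lvert\mathcal S\rvert+\lvert\mathcal O\rvert))$, multi-valued | $O(h\lvert\mathcal A\rvert\lvert\mathcal S\rvert(\lvert\mathcal S\rvert+\lvert\mathcal O\rvert))$ | rescaled $V^*$ |
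| Theorem 1 | $\ell+O(\log h\log M)$ | $N+2\ell+O(\log h\log M)$ | affine in $V^*$ |
| Theorem 2 | $(1+\delta)\ell+O(\log(hB))$ | $\mathrm{poly}(M)$ | affine in $V^*$ |
| Theorem 3 | $O(\ell)+\mathrm{polylog}(M/\varepsilon)$ | $\mathrm{poly}(M/\varepsilon)$ | $V^*\pm\varepsilon$ |

Table 1: Reductions from POMDPs to SSAT. $V^*$ is the optimal expected reward per step.

## 2 BACKGROUND

Logarithms are in base 2. We write $\mathrm{bit}_d(n)$ for the binary digit of $n$ with weight $2^d$.

### 2.1 Stochastic Satisfiability (SSAT)

An SSAT formula $\Phi$ consists of a quantifier prefix and a formula in conjunctive normal form (CNF). Variables are Boolean unless stated otherwise. Each is either existential ($\exists$) or randomized (Я) with a given rational probability. The value $\mathrm{Val}(\Phi)$ is the largest probability of satisfying the CNF over all policy trees, in which each existential variable may depend on the earlier variables. A formula is *alternating* if its prefix has the form $\exists\,\text{Я}\,\exists\,\text{Я}\cdots\exists\,\text{Я}$.

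A *tail* for a tuple of variables $x$ is a prefix over fresh variables, together with a CNF in $x$ and those variables. It has a value for each assignment to $x$.

We build CNFs from two components, whose variables are existential and innermost.

- A **gate** of fan-in two costs one variable and at most four clauses [22].
- A **lookup** in a table of $n$ bits costs one variable $v$ and $n$ clauses. Each clause says that if the address variables spell a particular address, then $v$ is the bit stored there.

A unit clause on the output of the resulting circuit enforces acceptance.

### 2.2 Partially Observable Markov Decision Processes (POMDPs)

A flat POMDP has states $\mathcal S$, at least two actions $\mathcal A$, observations $\mathcal O$ and a horizon $h\ge2$. Its tables give the initial belief $b_0$, the transition probabilities $T_t(s'|s,a)$, the observation probabilities $\Omega_t(o|s',a)$ and the rewards $R_t(s,a)$. They are listed once if the model is stationary, and once per step otherwise.

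After an affine change, rewards lie in $[0,1]$. All entries have a common denominator $Q<2^B$ and are stored as $B$-bit numerators. Any rational model can be put in this form in polynomial time. For a stationary model, $N=\Theta(B|\mathcal A||\mathcal S|(|\mathcal S|+|\mathcal O|))$.

We add unreachable states, duplicate actions and impossible observations so that $|\mathcal S|$ is a power of two, $\mathcal A=\{0,1\}^\alpha$ and $\mathcal O=\{0,1\}^\omega$. This increases the tables by at most a constant factor, and $N$ refers to the padded tables.

A *history* is a string $x=(a_1,o_1,\dots,o_{h-1},a_h)\in\{0,1\}^\ell$. Its weight is

$$W(x)=\sum_{s_1,\dots,s_h}b_0(s_1)\Big(\prod_{t<h}T_t(s_{t+1}|s_t,a_t)\,\Omega_t(o_t|s_{t+1},a_t)\Big)\frac1h\sum_{t=1}^hR_t(s_t,a_t).\tag{1}$$

The expected reward per step of a policy tree $\pi$, denoted $V^\pi$, is the sum of $W(x)$ over the $|\mathcal O|^{h-1}$ histories consistent with $\pi$. We write $V^*=\max_\pi V^\pi$.

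## 3 RELATED WORK

Majercik and Littman [15] used SSAT for contingent planning, and Salmon and Poupart [19] treated general flat POMDPs. Lee and Jiang [13] extended the latter encoding to decentralized POMDPs, keeping a copy of the dynamics for each step. Recently, Cheng, Lin and Jiang [4] used an affine correspondence of values to reduce SSAT with signed weights to ordinary SSAT. We know of no earlier polynomial-size encoding of general POMDPs with polylogarithmically many auxiliary variables.

The closest results concern quantified Boolean formulas. Savitch's recursive halving [21] and universal quantifiers allow reachability to be expressed with one copy of the transition relation [5]. Santhanam and Williams [20] express Boolean formulas as quantified CNFs with few new variables, and use this to relate running times. We adopt both ideas. In our setting there are no universal quantifiers, and the quantity to be preserved is a number with $\Theta(hB)$ bits.

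Checking a computation along one random path is a technique from rational proofs [2, 3]. Our arithmetic is a form of carry-save addition [23]. Theorem 3 turns hidden randomness into public randomness, in the spirit of Goldwasser and Sipser [7]. It combines coin-efficient sampling [8, 12] with the protocol of Goldwasser, Kalai and Rothblum [6]. Theorem 5 uses a theorem of Jung [11], and Theorem 6 uses Håstad's switching lemma [9].

## 4 ENCODING POMDPs INTO SSAT

Like [19], we separate the selection of a policy from its evaluation. Selection uses the prefix

$$\exists a_1\ \text{Я}o_1\ \exists a_2\cdots\text{Я}o_{h-1}\ \exists a_h,\tag{2}$$

in which all observation bits are fair. A *faithful encoding* consists of (2) followed by a tail whose value at every history $x$ is $\gamma+\beta W(x)$, for known constants $\gamma$ and $\beta>0$. The variables of the tail are called *auxiliary*.

In a faithful encoding, the best SSAT policy tree that extends a POMDP policy $\pi$ succeeds with probability

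$$\gamma+\beta\,|\mathcal O|^{1-h}\,V^\pi.\tag{3}$$

The value of the formula therefore determines $V^*$, and every optimal SSAT policy tree restricts to an optimal POMDP policy.

### 4.1 POMDP ⇒ Matrix Product

We use matrices indexed by pairs $(s,\sigma)\in\mathcal S\times\{0,1\}$, where $\sigma$ records whether a reward has been collected. One pair is designated as index $0$. Step $t$ contributes the following four factors, in order. Unlisted entries are zero.

- **Start.** For $t=1$, the entry from $0$ to $(s,0)$ is $Qb_0(s)$. For $t>1$, the factor is the identity.
- **Reward.** The diagonal entries are 1, and the entry from $(s,0)$ to $(s,1)$ is $QR_t(s,a_t)$.
- **Transition.** For $t<h$, the entry from $(s,\sigma)$ to $(s',\sigma)$ is $QT_t(s'|s,a_t)$. For $t=h$, the entry from each $(s,1)$ to $0$ is 1.
- **Observation.** For $t<h$, the diagonal entry at $(s,\sigma)$ is $Q\Omega_t(o_t|s,a_t)$. For $t=h$, the factor is the identity.

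A path from $0$ to $0$ chooses a sequence of states and exactly one step at which to collect the reward. By (1), the $(0,0)$ entry of the product is thus the integer

$$Z(x)=U\cdot W(x),\qquad U=hQ^{2h}.\tag{4}$$

### 4.2 Matrix Product ⇒ SSAT

More generally, let $G_0(x),\dots,G_{2^r-1}(x)$ be $D\times D$ matrices of nonnegative integers, and let $Z(x)$ be the $(0,0)$ entry of their product. We make three assumptions.

- $D$ and $L\ge\max(2,r)$ are powers of two, and all entries of all products of consecutive factors are less than $2^L$.
- $Z(x)\le U<2^L$ for a given positive integer $U$.
- A *reader* is given. This is a CNF with inputs $(x,\tau,i,j,w)$, where $0\le w<L$. It is satisfiable for every input, and it forces an output variable to equal $\mathrm{bit}_w(G_\tau(x)_{ij})$.

Put $p=\log(2DL)$. The player cannot afford to announce whole entries, so we use a representation in which single digits can be checked locally.

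A *numeral* is a finitely supported map $X:\mathbb Z\to\{0,1,2,3\}$ that vanishes at negative positions. It represents $\sum_wX(w)2^w$. We add numerals by the rule

$$(X\boxplus Y)(w)=\sum_{d=0}^2\mathrm{bit}_d\big(X(w-d)+Y(w-d)\big).\tag{5}$$

For example, with the most significant digit first, $23\boxplus33=1120$ expresses $7+9=16$.

Place the factors at the leaves of a complete binary tree, with their entries written in binary. Suppose that the left and right children of a node carry matrices of numerals $X$ and $Y$. For entry $(i,j)$ of the node, form the $2^p$ numerals

$$\Pi_{v,u,f}(w)=\mathrm{bit}_f\big(X_{iv}(u)\big)\,Y_{vj}(w-u-f),\qquad 0\le v<D,\ \ 0\le u<L,\ \ f\in\{0,1\},\tag{6}$$

and add them with $\boxplus$ along a complete binary tree of depth $p$. Let $\hat Z$ be the resulting numeral for entry $(0,0)$ at the root.

The tail audits one digit of $\hat Z$. Its variables appear in the following order.

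- **Position.** Randomized bits $y_i$, for $0\le i<\log L$, equal 1 with probability $1/(1+2^{2^i})$. They spell $y=\sum_iy_i2^i$. A further randomized bit $e$ equals 1 with probability $2/3$.
- **Claim.** The player announces a digit $c$, claimed to be $\hat Z(\lfloor\log U\rfloor-y)$.
- **Descent.** Each of the $r$ levels of the product tree has $p$ addition rounds and then one multiplication round.
  - In an *addition round*, the claim concerns the left side of (5). The player announces the six digits on the right side, which are checked against the claim. Three fair coins select one of them as the next claim. One coin chooses the summand, and two choose $d$ through a fixed surjection onto $\{0,1,2\}$.
  - In a *multiplication round*, the claim concerns the left side of (6), where the $p$ summand coins spell $(v,u,f)$. The player announces the two digits on the right side, which are checked against the claim. One fair coin selects the next claim.
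- **Leaf check.** The last claim concerns a digit of a factor. It is compared with 0 if its position is negative, and with the output of the reader otherwise.

The descent uses $g=r(3p+1)$ coins. The tail accepts in exactly two cases:

1. $\mathrm{bit}_e(c)=1$ and all checks pass;
2. $\mathrm{bit}_e(c)=0$ and at least one of the $g$ coins is 1.

The success probability of a false claim depends on $x$ in a complicated way. The second case offers a fixed payoff that no false claim can beat, and this makes the value of the tail exact.

**Lemma 1.** *The value of this tail at $x$ is $1-2^{-g}+2^{-g}\kappa Z(x)/U$, for an explicit constant $\kappa\ge1/6$ independent of $x$. Apart from one copy of the reader, it has $O((r+1)p)$ variables and $O((r+1)p)$ clauses of length at most three.*

The proof is in Appendix A.1.

### 4.3 POMDP ⇒ SSAT

We apply Lemma 1 to the factors of Section 4.1. The reader needs only the action and observation of one time step and one bit of the tables. A single lookup therefore serves the whole horizon.

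**Theorem 1.** *Every flat POMDP has a faithful encoding, computable in time $\mathrm{poly}(M)$, with*

$$\ell+O(\log h\log M)\ \text{ variables}\qquad\text{and at most}\qquad N+2\ell+O(\log h\log M)\ \text{ clauses}.$$

*The clauses have length $O(\log M)$, and $\beta\ge2^{-O(\log h\log M)}$.*

If the number of states is very large compared with the horizon, the auxiliary variables may still outnumber the history bits. Multiplying out short runs of factors in advance removes this dependence.

**Theorem 2.** *Fix $\delta>0$. Every flat POMDP has a faithful encoding with at most $(1+\delta)\ell+O(\log(hB))$ variables. It is computable in time $\mathrm{poly}(M)$, where the degree of the polynomial depends on $\delta$.*

Both proofs are in Appendix A.2.

### 4.4 POMDP ⇒ SSAT Without Rescaling

Because of the factor $|\mathcal O|^{1-h}$ in (3), an approximate value of the formula says little about $V^*$. The encoding of [19] has the same drawback. To avoid it, we draw each observation from its true conditional distribution.

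Let $J=\lceil\log(2/\varepsilon)\rceil$ and $K=\ell+3(h+J)$. The prefix begins with $K$ pairs, each an existential bit followed by a fair coin. These pairs are decoded from left to right in alternating phases.

- **Action phase.** The existential bits of the next $\alpha$ pairs spell $a_t$.
- **Observation phase.** Split $[0,1)$ into consecutive half-open cells of lengths $\Pr(o\mid a_1,o_1,\dots,a_t)$. The first $i$ coins of the phase determine a half-open dyadic interval of length $2^{-i}$. The phase ends at the first $i\ge1$ for which this interval lies inside a cell, and that cell gives $o_t$.

Next, $J$ fair coins spell an integer $0\le u<2^J$. Let $P(x)$ be the probability of the observations in $x$ under the actions in $x$. The play is *winning* if a complete history $x$ is decoded within the $K$ pairs and

$$(u+1)2^{-J}\le W(x)/P(x).\tag{7}$$

The player then announces $x$ and marks the ends of the phases. Given this information, a shallow circuit can check that the play is winning. The next lemma turns that circuit into a tail.

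**Lemma 2.** *Let $C$ be a circuit of fan-in two with $n$ inputs, size $s\ge\max(n,2)$ and depth $\Delta\ge1$, and let $J\ge1$. In time $\mathrm{poly}(s2^J)$ one can construct a tail with $O(n)+J\cdot\mathrm{poly}(\Delta\log s)$ variables and only fair coins. Its value is 1 on inputs that $C$ accepts and at most $2^{-J}$ on all others.*

**Theorem 3.** *Given a flat POMDP with rewards in $[0,1]$ and $0<\varepsilon<1$, one can construct in time $\mathrm{poly}(M/\varepsilon)$ an SSAT formula $\Phi$ with $O(\ell)+\mathrm{polylog}(M/\varepsilon)$ variables and only fair coins, such that $|\mathrm{Val}(\Phi)-V^*|\le\varepsilon$.*

Both proofs are in Appendix A.3.

## 5 LIMITS ON ENCODINGS

### 5.1 The Leading Term

Call a POMDP *binary* if $|\mathcal A|=|\mathcal O|=2$. It need not be stationary. Theorem 1 of [19] turns an alternating formula with $n$ variables into a binary POMDP with $\ell=n+1$. In the other direction, dummy variables make our faithful encodings of binary POMDPs alternating, at the cost of roughly doubling the auxiliary variables. The round trip now nearly preserves the number of variables.

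**Corollary 1.** *For every $c>0$, the following are equivalent.*

1. *For every $\eta>0$, the value of an alternating formula $\Phi$ with $n$ variables can be computed in time $2^{(c+\eta)n}\mathrm{poly}(|\Phi|)$.*
2. *For every $\eta>0$, the optimal value of a binary POMDP can be computed in time $2^{(c+\eta)\ell}\mathrm{poly}(M)$.*

**Theorem 4.** *Let $0<\delta<1$. Suppose that a $\mathrm{poly}(M)$-time algorithm maps every binary POMDP to a formula with at most $(1-\delta)\ell+\mathrm{polylog}(M)$ variables, from whose value $V^*$ can be recovered in polynomial time. Then satisfiability of polynomial-size CNFs with $n$ variables can be decided in time $2^{(1-\delta)n+o(n)}$. If the output is always alternating, it can be decided in time $O(2^{\eta n})$ for every $\eta>0$.*

These conclusions contradict the Strong Exponential Time Hypothesis and the Exponential Time Hypothesis [10], respectively. The proofs are in Appendix A.4.

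### 5.2 The Auxiliary Variables

For fixed models, the worst-case overhead of a faithful encoding can be determined up to an iterated logarithm.

**Theorem 5.** *Every fixed stationary POMDP has faithful encodings of size $\mathrm{poly}(h)$ with $O(\log h\log^*h)$ auxiliary variables. There is a fixed stationary two-state POMDP for which every faithful encoding, of any size, has at least $\log h$ auxiliary variables.*

In [19], the only existential variables are the actions. No polynomial-size encoding of this kind can approach our bounds.

**Theorem 6.** *For every $h$ there is a non-stationary POMDP with two states, two actions and one observation that has the following property. Consider a formula with $m$ clauses whose only existential variables are the $h$ action bits. Suppose that its randomized variables, possibly multi-valued, have at most $2^k$ joint assignments, for an integer $k$. If its probability of satisfaction under each action sequence $a$ is $\gamma+\beta V^a$ with $\beta\ne0$, then*

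$$k\ge\frac{h}{60\lceil\log 4m\rceil}-2.$$

For $m=\mathrm{poly}(h)$, this bound is $\Omega(h/\log h)$. Theorem 1 encodes the same POMDP with $O(\log^2h)$ auxiliary variables. The proofs are in Appendix A.5.

### 5.3 Discussion

Our bounds concern the size of formulas and worst-case running times. We have run no experiments, and fewer variables need not make a particular solver faster. For models that grow with the input, we do not know whether the overhead $O(\log h\log M)$ can be lowered to $O(\log M)$.

## 6 CONCLUSION

A flat POMDP can be written as an SSAT formula with one variable per history bit, polylogarithmically many further variables, and one copy of its tables. The correspondence between variables and horizon that Salmon and Poupart found in one direction therefore holds in both. In particular, binary POMDPs and alternating SSAT have the same optimal exponent. A natural next question is whether the $O(\ell)$ term in the approximation-preserving reduction can also be lowered to $(1+o(1))\ell$.

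## APPENDIX A: PROOFS

### A.1 Proof of Lemma 1

**Numerals.** The right side of (5) is a sum of three bits and vanishes for $w<0$, so $X\boxplus Y$ is a numeral. Since $X(w)+Y(w)<8$, it represents

$$\sum_w2^w\sum_{d=0}^22^d\,\mathrm{bit}_d\big(X(w)+Y(w)\big)=\sum_w2^w\big(X(w)+Y(w)\big).$$

Assume inductively that the numerals at the children of a node represent the correct entries. These entries are below $2^L$ and digits are nonnegative, so all digits at positions $L$ and above vanish. For fixed $v$, the values of the terms (6) therefore sum to the product of the values of $X_{iv}$ and $Y_{vj}$. Hence the numerals at the node are correct. In particular, $\hat Z$ represents $Z(x)\le U$ and vanishes above position $w^*=\lfloor\log U\rfloor<L$.

**Value.** Fix $x$, $y$ and $e$. If the first claim is true and the player always announces true digits, all checks pass.

Suppose that the first claim is false, and fix any strategy. In a round whose claim is false, either the check fails or some announced digit is false, because the true digits satisfy (5) and (6). In the latter case, some outcome of that round's coins makes the next claim false. A false last claim fails the leaf check. Thus at least one of the $2^g$ coin sequences leads to a failed check.

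Let $\xi=\mathrm{bit}_e(\hat Z(w^*-y))$. If $\xi=1$, truthful play succeeds with probability 1. If $\xi=0$, every claim with $\mathrm{bit}_e(c)=1$ is false and succeeds with probability at most $1-2^{-g}$. Every other claim succeeds with probability exactly $1-2^{-g}$. The conditional value is therefore $1-2^{-g}+2^{-g}\xi$. This also holds when $g=0$.

Now $\Pr(e)=2^e/3$, and $\Pr(y)=2^{-y}/(2-2^{1-L})$ for $0\le y<L$. The positions $w^*-y$ cover the support of $\hat Z$, so

$$\mathbb E[\xi]=\frac{\sum_y2^{-y}\hat Z(w^*-y)}{3(2-2^{1-L})}=\kappa\,\frac{Z(x)}U,\qquad\kappa=\frac{2^{-w^*}U}{3(2-2^{1-L})}\ge\frac16.$$

**Size.** Each round uses $O(1)$ variables and gates to check a claim and select the next claimed digit. Addition rounds do not use the indices $(i,j,w)$, so we update these only once per level.

Let $d^*$ be the sum of the $p$ offsets of a level. The new indices are $(i,v,u)$ or $(v,j,w-d^*-u-f)$, according to the multiplication coin. A balanced tree of adders computes $d^*$ with $O(\sum_{n\ge1}np/2^n)=O(p)$ gates. All positions lie between $-L-r(2p+L)$ and $L-1$. Since $r\le L$, they have $O(p)$ bits, and the update takes $O(p)$ gates.

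The $r$ multiplication coins spell the leaf index $\tau$. The initial position and the leaf check take another $O(p)$ gates. ∎

### A.2 Proofs of Theorems 1 and 2

**Theorem 1.** Pad the $4h$ factors of Section 4.1 with identities so that there are $2^r$ of them, where $r=2+\lceil\log h\rceil$. Let $D=2|\mathcal S|$, and let $L$ be the least power of two exceeding $B2^r$.

Every factor has row sums at most $Q+1\le2^B$, so all products of consecutive factors have entries below $2^L$. Also $W(x)\le1$ and $U<2^{h+2hB}\le2^L$. The numerical assumptions of Section 4.2 thus hold, with $L=O(hB)$ and $p=O(\log M)$.

The reader has three parts.

1. The index $\tau$ spells a time step and one of the four kinds of factor. We copy that step's action and observation into $\alpha+\omega\le\log M$ fresh variables. For each history bit, two clauses state that if $\tau$ names its time step, then the copy equals that bit. This takes $2\ell$ clauses.
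2. A circuit of size $O(\log M)$ goes through the cases of Section 4.1, using comparisons on $\tau,i,j,w$. It either finds that the requested digit is a constant, or assembles the address of a stored bit.
3. One lookup, with $N$ clauses of length $O(\log M)$, returns the stored bit.

Some copies are unconstrained at step $h$ and in the padding, and the lookup is unconstrained at invalid addresses. In those cases the output does not depend on them, so this is a reader.

By Lemma 1 and (4), the tail has value $1-2^{-g}+2^{-g}\kappa W(x)$. Since $(r+1)p$ and $g$ are $O(\log h\log M)$, the stated bounds follow. All probabilities and constants have polynomially many bits, and the construction takes polynomial time. ∎

**Theorem 2.** Keep $L$ and $U$, and put $\rho=\ell/\log M$. Divide the time steps into blocks of $\lfloor\log M/(\alpha+\omega)\rfloor\ge1$ consecutive steps, the last block possibly shorter. Each block contains at most $\log M$ history bits. There are at most $1+2h(\alpha+\omega)/\log M\le1+4\rho$ blocks.

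For each block and each of the at most $M$ assignments to its bits, multiply out its factors. Use these products as the new factors, padded with identities to a power of two. The reader now needs one variable. It has one clause for each choice of $(\tau,i,j,w)$ and each assignment to the bits of block $\tau$, which is $\mathrm{poly}(M)$ clauses in total.

By Lemma 1, the number of auxiliary variables is

$$O\big(\log M\cdot\log(2+\rho)\big)=\ell\cdot O\!\left(\frac{\log(2+\rho)}\rho\right).$$

This is at most $\delta\ell$ whenever $\rho\ge\rho_0$, for a constant $\rho_0$ depending only on $\delta$.

If $\rho<\rho_0$, there are at most $M^{\rho_0}$ histories, and we compute $Z(x)$ for all of them. Apply Lemma 1 with $r=0$, $D=1$ and $G_0(x)=Z(x)$, using one lookup addressed by $(x,w)$ as the reader. This gives $O(\log L)=O(\log(hB))$ auxiliary variables. ∎

### A.3 Proofs of Lemma 2 and Theorem 3

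**Lemma 2.** We run the protocol of [6], with lookups in place of the verifier's expensive steps. Insert copy gates so that $C$ has layers $0,\dots,\Delta$, with the inputs in layer 0. This increases $s$ polynomially.

Let $\lambda$ be the least power of two that is at least $10\Delta\lceil\log s\rceil$. Take a field $\mathbb F$ of order $\lambda^2$, a subset $H$ of size $\lambda$, and $d=\lceil\log s/\log\lambda\rceil$. A point of $\mathbb F^d$ has $O(\log s)$ bits. Name the nodes of each layer by points of $H^d$, giving unused names the value 0.

Let $F_i$ be the polynomial of degree less than $\lambda$ in each variable that interpolates the values in layer $i$. For $z,u,v\in H^d$, let $E_i(z,u,v,\cdot,\cdot)$ be the multilinear polynomial of gate $z$ if its ordered pair of inputs is $(u,v)$, and zero otherwise. Interpolate $E_i$ with degree less than $\lambda$ in each coordinate of $z,u,v$. Then

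$$F_i(z)=\sum_{u,v\in H^d}E_i\big(z,u,v,F_{i-1}(u),F_{i-1}(v)\big)\qquad(z\in\mathbb F^d),\tag{8}$$

because both sides agree on $H^d$ and have degree less than $\lambda$ in each coordinate of $z$.

We start from the claim that $F_\Delta$ equals 1 at the output gate. A claim about $F_i(z)$ is reduced to one about $F_{i-1}$ in two stages.

1. Apply sum-check [14] to the $2d$ coordinates of $(u,v)$ in (8). For each coordinate, the player announces the partial sum as a polynomial of degree less than $2\lambda$. Its sum over $H$ is checked against the current claim, and its value at a random field element becomes the next claim. This ends with a claim about the summand at a point $(u^*,v^*)$.
2. The player announces a polynomial $\psi$ of degree less than $d\lambda$, claimed to be $\theta\mapsto F_{i-1}((1-\theta)u^*+\theta v^*)$. The current claim is checked against $E_i(z,u^*,v^*,\psi(0),\psi(1))$. The value of $\psi$ at a random $\theta$ becomes the next claim.

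If a claim is false and its check passes, the announced polynomial is wrong. It then agrees with the correct one at fewer points than the degree bound. Hence the probability that a false claim ever becomes true without a failed check is at most $\Delta(2d\cdot2\lambda+d\lambda)/\lambda^2\le1/2$.

The final claim has the form $\sum_{i\le n}\xi_i\Lambda_i(z)=c$, where the $\xi_i$ are the input bits and the $\Lambda_i$ are Lagrange polynomials. Draw a uniformly random $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$, and check that

$$\sum_{i\le n}\xi_i\,\varphi(\Lambda_i(z))=\varphi(c)\pmod 2.\tag{9}$$

A false final claim passes with probability $1/2$. One run therefore has value 1 if $C$ accepts, and at most $3/4$ otherwise.

The messages, coins and field arithmetic take $\mathrm{poly}(\Delta\log s)$ variables. Each bit of a value of $E_i$ is one lookup with an address of $O(\log s)$ bits. For (9), split the inputs into $\lceil n/J\rceil$ groups of at most $J$ bits. The contribution of a group is one lookup addressed by its bits, $z$ and $\varphi$, which takes $2^J\mathrm{poly}(s)$ clauses. Every table entry is computable in time $\mathrm{poly}(s)$. One run thus has $O(n/J)+\mathrm{poly}(\Delta\log s)$ variables.

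Finally, conjoin $3J$ successive runs on disjoint variables. Their values multiply, and $(3/4)^{3J}\le2^{-J}$. ∎

**Theorem 3.** Let $\Gamma$ be the largest probability of a winning play. We first show that

$$V^*-2\cdot2^{-J}\le\Gamma\le V^*.\tag{10}$$

Extend any strategy to an unlimited supply of pairs. An observation phase lasts more than $i\ge1$ pairs only if a cell boundary lies strictly inside the current dyadic interval. Conditionally on the earlier phases, this has probability at most $2^{\omega-i}$. So each phase ends almost surely, and $o_t$ has exactly the distribution $\Pr(o\mid a_1,o_1,\dots,a_t)$.

Let $Y_t$ be the larger of 1 and the length of observation phase $t$ minus $\omega$. Conditionally on the earlier phases, $\Pr(Y_t>i)\le2^{-i}$ for all $i\ge0$. Hence the conditional expectation of $(4/3)^{Y_t}$ is at most $\sum_{i\ge1}(2/3)^i=2$. Decoding uses at most $\ell+\sum_tY_t$ pairs. By Markov's inequality, it needs more than $K$ pairs with probability at most $2^h(3/4)^{3(h+J)}\le2^{-J}$.

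Give each complete history of positive probability the payoff $W(x)/P(x)\in[0,1]$. Extend this to partial histories by maximizing over actions and averaging over observations. The empty history receives $V^*$. From phase to phase, this quantity is a supermartingale under every strategy, and a martingale under an optimal POMDP policy. The best expected payoff with unlimited pairs is therefore $V^*$. Truncation to $K$ pairs and the rounding in (7) each lower the expected payoff by an amount between 0 and $2^{-J}$. This proves (10).

After the coins $u$, add $\ell+K$ existential variables for $x$ and for marks at the ends of the phases. A circuit $C$ verifies the following conditions.

- There are exactly $2h-1$ marks, and $P(x)>0$.
- Each action phase has length $\alpha$ and spells $a_t$.
- The interval of each observation phase lies in the cell of $o_t$, and this fails for every shorter nonempty prefix of the phase.
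- Inequality (7) holds.

Some choice of $x$ and of the marks is accepted if and only if the play is winning.

All phases can be extracted in parallel by counting marks. Given $x$, the probabilities of all prefixes $(a_1,o_1,\dots,a_t,o)$, and also $W(x)$, are obtained from products of $O(h)$ integer matrices with known denominators. After clearing denominators, the conditions become integer comparisons. Iterated addition, multiplication of two integers, and comparison have efficiently constructible circuits of polynomial size and logarithmic depth. Using balanced product trees, $C$ has size $\mathrm{poly}(M+J)$ and depth $O(\log^2(M+J))$. It has $3K+\ell+J=O(\ell+J)$ inputs.

Append the tail of Lemma 2 for $C$. The resulting formula has the stated size and satisfies $\Gamma\le\mathrm{Val}(\Phi)\le\Gamma+2^{-J}$. Together with (10) and $2\cdot2^{-J}\le\varepsilon$, this completes the proof. ∎

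### A.4 Proofs of Corollary 1 and Theorem 4

We recall the reduction from SSAT in [19], spelling out the case of a clause that does not contain the current variable. Take an alternating formula with $n$ variables and $m$ clauses, none of them tautological. The states are $sat$, $prob$ and the clauses, with a uniform initial belief. Actions and observations assign the variables in order.

A clause state moves to $sat$ when an action satisfies the clause. No other state changes occur. A clause state emits the falsifying value of each randomized variable that it contains. In all other cases, the observation follows the distribution of the variable.

Consider a complete assignment whose randomized part has probability $\mu$. The unnormalized belief is $\mu/(m+2)$ on $prob$, zero on each satisfied clause, and at least $\mu/(m+2)$ on each falsified clause. One final action pays nothing. The other pays $m+2$ in $prob$, $-(m+2)$ in clause states and 0 in $sat$. The better of the two contributes $\mu$ if the assignment satisfies the formula, and 0 otherwise.

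The optimal total reward is therefore the value of the formula. After normalizing the rewards, we have a binary POMDP of polynomial size with $\ell=n+1$.

**Corollary 1.** This reduction shows that statement 2 implies statement 1. Conversely, apply Theorem 2 to a binary POMDP and insert dummy variables into the tail. The result is an alternating formula of size $\mathrm{poly}(M)$ with at most $(1+2\delta)\ell+O(\log M)$ variables. Since $\delta>0$ is arbitrary, statement 1 implies statement 2. ∎

**Theorem 4.** Given a CNF with $n$ variables and polynomial size, pad $n$ to be even and quantify the variables alternately, with fair coins. The value is positive if and only if the CNF is satisfiable. Apply the reduction above and then the assumed algorithm. The resulting formula has polynomial size and at most $(1-\delta)n+\mathrm{polylog}(n)$ variables. Exhaustive evaluation gives the first conclusion.

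If the output is alternating, repeat the round trip $i$ times, for a constant $i$. The size remains polynomial, and at most $(1-\delta)^in+\mathrm{polylog}(n)$ variables remain. Choose $i$ with $(1-\delta)^i<\eta$. ∎

### A.5 Proofs of Theorems 5 and 6

**Theorem 5, upper bound.** We use the following theorem of Jung [11] (see also [1]). Suppose that an integer function of $n$ bits has $\{+,\times\}$-circuits over the input literals and the constants 0 and 1, with fan-in two, polynomial size and depth $O(\log n)$. Then its binary digits have Boolean circuits of fan-in two, polynomial size and depth $O(\log n\log^*n)$.

For a fixed POMDP, the factors of Section 4.1 have constant dimension, and their entries are constant-size arithmetic expressions in the literals of $x$. A balanced product tree shows that the theorem applies to $Z$. We obtain a circuit of size $s=\mathrm{poly}(h)$ and depth $\Delta=O(\log h\log^*h)$. Make it layered, with the history bits in layer 0.

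Draw $y$ as in Section 4.2. It selects the output gate for binary digit $\lfloor\log U\rfloor-y$, or a constant-zero gate if this position is negative. The player may claim that this gate has value 1. In each of $\Delta$ rounds, the player announces the two inputs of the current gate. They are checked against the claim, and a fair coin selects the next claim. The last claim is compared with the history bit that it names. A player who declines to make the claim succeeds exactly when some coin is 1.

As in Appendix A.1, the value given $y$ is $1-2^{-\Delta}$ plus $2^{-\Delta}$ times the selected digit. Averaging over $y$ shows that the encoding is faithful.

We compute the name of the current gate only at the start, at the end, and once every $\lceil\log s\rceil$ rounds. Each name takes $O(\log s)$ lookups, addressed by $y$ or by the previous name and the intervening coins. The truth table of the gate in each round takes four lookups of the same kind. All addresses have $O(\log h)$ bits. Hence there are $O(\Delta+\log h)$ auxiliary variables and $\mathrm{poly}(h)$ clauses.

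**Theorem 5, lower bound.** Let the states and actions be $\{0,1\}$, with a single observation and $R(s,a)=sa$. The process starts in state 1 and moves to the absorbing state 0 with probability $1/2$ at each step. Then $W(a)=h^{-1}\sum_t2^{1-t}a_t$ takes $2^h$ distinct values.

The value of a tail with $k$ variables is the probability of some set of assignments to its randomized variables. There are at most $2^{2^k}$ such sets, so $2^k\ge h$. ∎

**Theorem 6.** Start in state 0, let $s_{t+1}=s_t\oplus a_t$, and pay $s_h\oplus a_h$ at step $h$ and nothing earlier. Then $hV^a$ is the parity of $a$. Each assignment $z$ to the randomized variables leaves a CNF $F_z$ in the action bits. By assumption, parity is a real linear combination of the constant 1 and these at most $2^k$ functions.

A $\theta$-restriction independently leaves each bit free with probability $\theta$ and otherwise fixes it uniformly. The switching lemma [9] (in the form given in [16, Section 4.4]) states that a CNF of width at most $w$ has decision-tree depth at least $t$ after a $\theta$-restriction with probability at most $(5\theta w)^t$.

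Put $w=3\lceil\log4m\rceil$ and apply a $\tfrac12$-restriction to the action bits. A clause containing more than $w$ distinct action variables has none of its literals set to true with probability at most $(3/4)^w\le1/(4m)$. At least $h/2$ bits remain free with probability at least $1/2$. We can therefore fix a restriction that leaves at least $h/2$ bits free and satisfies all such clauses. Every $F_z$ now has width at most $w$.

Next apply a $\theta$-restriction with $\theta=1/(10w)$. By the switching lemma and a union bound, all the $F_z$ have decision-tree depth at most $k+1$ with probability at least $1-2^k2^{-k-2}=3/4$. The median of a binomial distribution is at least the floor of its mean, so at least $\lfloor h/(20w)\rfloor$ bits remain free with probability at least $1/2$. Fix a restriction with both properties.

Each $F_z$ is now a real polynomial of degree at most $k+1$, and so is the parity of the free bits. The parity of $n$ bits has real degree $n$. Hence $k+1\ge\lfloor h/(20w)\rfloor$, which gives the stated bound. ∎
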